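# When Is Centralization Necessary? A Dichotomy for Mediation on Random DisCSPs with Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative mediation algorithms such as APO keep communication low by letting mediators see overlapping parts of a Distributed Constraint Satisfaction Problem (DisCSP). This paper determines which parts they must see. The setting is an arbitrary fixed constraint network whose domain size $q$ tends to infinity. Constraint $e$ allows each tuple independently with probability $q^{-\beta_e}$, and no non-empty set of the exponents $\beta_e$ sums to an integer. For every family of mediator views, exactly one of two cases occurs, and an explicit combinatorial condition tells which. Either a single pass that never revises a value finds a solution with high probability using $O(\log q)$ bits, or every protocol that succeeds with constant probability needs $q^{\Omega(1)}$ bits. The lower bound permits arbitrary messages, unlimited computation and any number of rounds, and it holds even when solutions are plentiful. Its proof folds an array of correlated instances until all of them have the same transcript. Corresponding dichotomies are proved for reporting that no solution exists and for minimizing the number of violated constraints.

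## 1. Introduction

An algorithm for Distributed Constraint Satisfaction Problems (DisCSPs) can pay for a solution with communication or with centralization. Asynchronous Backtracking (ABT) (Yokoo, Durfee, Ishida, & Kuwabara, 1998) leaves the constraints with their owners and exchanges many messages. Asynchronous Partial Overlay (APO) (Mailler & Lesser, 2006) lets mediators collect overlapping subproblems, solve them, and merge the results.

Grinshpoun and Meisels (2008) showed that APO can loop forever, and designed a corrected version, CompAPO. On random problems they observed that CompAPO sends few messages, but that on hard instances its largest session contains most of the agents. This raises a basic question about the merging of partial solutions. Is such centralization a weakness of one algorithm, or is it the unavoidable price of low communication? The trade-off has been measured (Davin & Modi, 2005), and algorithms have been designed to control it (Benisch & Sadeh, 2006; Petcu, Faltings, & Mailler, 2007). These studies concern particular algorithms, and leave open what a cleverer one could achieve.

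The present paper answers the question for random problems on a fixed network of $n$ variables, with a growing domain size $q$ and generic tightness exponents (section 2). Informally, a set of variables is *safe* if a typical partial solution on it can be completed. Suppose that the variables can be assigned in stages, so that each stage ends in a safe set and some mediator sees all the new constraints of that stage. Then $n\lceil\log q\rceil$ bits suffice with high probability. The main theorem states that otherwise every protocol with $C$ bits succeeds with probability at most $(C+1)q^{-c}$, for a constant $c>0$. In this setting, therefore, whatever can be solved with subpolynomial communication by merging, repairing or negotiating can also be solved by the same mediators in one pass.

The difficulty lies in the overlay. Overlapping views include the number-on-forehead model (Chandra, Furst, & Lipton, 1983), in which every party sees all inputs but one. Lower bounds for random search problems with many solutions have been proved for two parties by a decomposition that relies on their inputs being disjoint (Göös, Gur, Jain, & Li, 2025). Fischer, Gershtein, and Oshman (2017) treat one-way and simultaneous protocols for finding a triangle edge in a random graph. With overlapping views there are interactive lower bounds for decision problems (Babai, Nisan, & Szegedy, 1992; Sherstov, 2016; Wang, Wu, & Yang, 2026) and for search problems that embed set disjointness (Göös & Pitassi, 2014). There is also a lifting theorem for one-way protocols (Wang, 2026). To our knowledge, no earlier result classifies random search problems under overlapping views and unrestricted interaction.

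Several ingredients of the proof are borrowed. Safe sets come from the theory of extensions in random graphs (Spencer, 1990; Baldwin & Shelah, 1997), and the same type of random instance is used in circuit complexity (Li, Razborov, & Rossman, 2017). Taking many copies of the input that a speaker cannot see is a known device for simultaneous and one-way protocols (Babai, Gál, Kimmel, & Lokam, 2003; Viola & Wigderson, 2009). A single fold is an entropy version of the Cauchy–Schwarz duplication of Babai et al. (1992) and of the reflections of Conlon and Lee (2017). Moving in small steps toward a forbidden range of overlaps follows the overlap gap method (Gamarnik, 2021; Wein, 2022). The new step is to refold one array of fixed size after every bit of the protocol, while tracking how often each output value occurs in it. This removes any restriction on the number of rounds.

Section 2 defines the random problems. Section 3 defines mediation protocols and gives the one-pass algorithm, and section 4 works through an example. Folding is developed in section 5, and the main theorem is proved in section 6. Unsolvable problems and optimization are treated in sections 7 and 8. Section 9 applies the results to APO, and section 10 concludes.

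## 2. Random Distributed Constraint Satisfaction

A *network* consists of a set $V$ of $n$ variables and a set $E$ of $k\ge1$ constraints. Each constraint $e$ has a non-empty scope $V(e)\subseteq V$, of any size, and an exponent $\beta_e>0$. Every variable has the domain $[q]=\{1,\dots,q\}$. An *assignment* is a pair $(v,a)\in V\times[q]$, and a tuple of values is identified with its set of assignments.

An *instance* $X$ specifies a table $X_e\subseteq[q]^{V(e)}$ of allowed tuples for each constraint. A *solution* is an element of $[q]^V$ that every table allows. Under the distribution $\mu$, each tuple belongs to $X_e$ with probability $q^{-\beta_e}$, and all these events are independent. This is the usual random model (Prosser, 1996) on a given network, with tightness $p_2=1-q^{-\beta_e}$.

For $H\subseteq E$, let $\beta(H)=\sum_{e\in H}\beta_e$, and let $V(H)$ be the union of the scopes in $H$. For $A\subseteq V$, let $E(A)$ be the set of constraints whose scope lies in $A$. The following assumptions hold throughout the paper.

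- The network, its exponents and the views defined below are fixed, and $q$ is sufficiently large. All constants, including those in $O(\cdot)$, may depend on the fixed data but not on $q$ or on the protocol.
- The exponents are *generic*: $\beta(H)$ is not an integer for any non-empty $H\subseteq E$.

Let $\gamma\in(0,1/2]$ be the least distance between such a $\beta(H)$ and an integer. In particular, $\beta_e\ge\gamma$ for all $e$. Logarithms are to base 2.

## 3. Mediation Protocols

### 3.1 Views

Fix subsets $F_1,\dots,F_J$ of $E$, called *views*, where $J\ge1$. Mediator $j$ knows the tables of all the constraints in $F_j$. A set of constraints is *covered* if it is contained in a single view.

**Definition 1** *In a protocol, mediators write bits on a public board. The transcript so far determines who writes next. Each bit is an arbitrary function of the transcript and the writer's tables, and the output is a function of the final transcript. All these functions may depend on public coins. The cost is the maximal number of bits written.*

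Collecting the tables of a view is free, and so is computation. An agent whose subproblem grows during a run is represented by listing every view that it may come to hold.

### 3.2 Safe Sets

Let
$$\delta(A)=|A|-\beta(E(A)).$$
The expected number of partial solutions on $A$ is $q^{\delta(A)}$.

**Definition 2** *A set $A\subseteq V$ is safe if $\delta(B)\ge\delta(A)$ for all $B\supseteq A$. A chain is a sequence of safe sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_p$ in which every $E(A_i)\setminus E(A_{i-1})$ is covered. The last set of a chain is called reachable.*

Reachability does not depend on $q$. For $A\subseteq A'$, join two variables of $A'\setminus A$ if they share a constraint of $E(A')$. The connected components of this graph are the *components of $(A,A')$*. The *constraint set* of a component consists of the constraints of $E(A')$ whose scopes meet it.

**Lemma 1**

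1. *If $A\subsetneq B$, then $|\delta(B)-\delta(A)|\ge\gamma$.*
2. *A safe subset of a reachable set is reachable.*
3. *Let $A$ be reachable and let $A'\supseteq A$ be safe. If every component of $(A,A')$ has a covered constraint set, then $A'$ is reachable.*

**Proof:**
The difference in part 1 equals $|B\setminus A|-\beta(E(B)\setminus E(A))$. It is at least 1 if $E(B)=E(A)$, and otherwise genericity applies.

We have $E(A\cap B)=E(A)\cap E(B)$ and $E(A\cup B)\supseteq E(A)\cup E(B)$. Hence $\delta(A\cap B)+\delta(A\cup B)\le\delta(A)+\delta(B)$, and so
$$\delta(A\cap B)\le\delta(B)\qquad\text{for every safe }A\text{ and every }B.\tag{1}$$
If $A$ and $S$ are safe and $B\supseteq A\cap S$, then $\delta(B)\ge\delta(B\cap A)\ge\delta(A\cap S)$. Thus intersections of safe sets are safe. Intersecting each set of a chain with a safe $S\subseteq A_p$ can only remove constraints from each step. This gives a chain ending in $S$, and proves part 2.

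For part 3, let $Q_1,Q_2,\dots$ be the components, and put $B_i=A\cup Q_1\cup\dots\cup Q_i$. Given $B\supseteq B_i$, write $B\cap A'=B_i\cup L$ with $L\cap B_i=\emptyset$. No constraint of $E(A')$ meets both $L$ and $B_i\setminus A$. By (1) and the safety of $A$,
$$\delta(B)\ge\delta(B_i\cup L)=\delta(B_i)+\delta(A\cup L)-\delta(A)\ge\delta(B_i).$$
So $B_i$ is safe. Also, $E(B_i)\setminus E(B_{i-1})$ lies in the constraint set of $Q_i$. The sets $B_i$ therefore extend a chain for $A$ to a chain for $A'$. □

### 3.3 Solving Along a Chain

The easy half of the dichotomy uses a standard second moment estimate.

**Lemma 2** *Let $A$ and $B$ be disjoint sets of variables, let $H\subseteq E(A\cup B)$, and fix values for $A$. Suppose that $|V(H')\cap B|-\beta(H')\ge\gamma$ for every non-empty $H'\subseteq H$. Let $Z$ be the number of tuples in $[q]^B$ that satisfy $H$ together with the fixed values. Then $\operatorname{Var}Z\le2^nq^{-\gamma}(\mathbb EZ)^2$.*

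**Proof:**
Two independent uniform tuples agree on exactly the set $D\subseteq B$ with some probability $\pi_D\le q^{-|D|}$. In that case they use the same table entry precisely for the constraints in $H_D=H\cap E(A\cup D)$. Hence
$$\mathbb EZ^2/(\mathbb EZ)^2=\sum_D\pi_D\,q^{\beta(H_D)}.$$
The terms with $H_D=\emptyset$ sum to at most 1. Every other term is at most $q^{-\gamma}$. □

If $\emptyset$ is safe, Lemma 2 with $A=\emptyset$, $B=V$ and $H=E$ shows that a solution exists with probability $1-O(q^{-\gamma})$. Typically there are about $q^{\delta(V)}$ solutions. If $\emptyset$ is not safe, then $\delta(A)\le-\gamma$ for some $A$, and a solution exists with probability at most $q^{-\gamma}$.

**Algorithm 1** Mediation along a chain $\emptyset=A_0\subsetneq\dots\subsetneq A_p=V$.

For $i=1,\dots,p$:

1. Select a mediator whose view contains $H=E(A_i)\setminus E(A_{i-1})$.
2. The mediator searches for values of $A_i\setminus A_{i-1}$ that satisfy $H$ together with the values on the board.
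3. It writes these values, or arbitrary values if the search fails.

**Theorem 1** *If $V$ is reachable, then Algorithm 1 uses at most $n$ sessions and $n\lceil\log q\rceil$ bits. It solves $X\sim\mu$ with probability $1-O(q^{-\gamma})$.*

**Proof:**
The values written before step $i$ depend only on the tables of $E(A_{i-1})$, which are independent of the tables of $H$. For a non-empty $H'\subseteq H$, the set $D=V(H')\setminus A_{i-1}$ is non-empty, and
$$|D|-\beta(H')\ge\delta(A_{i-1}\cup D)-\delta(A_{i-1})\ge\gamma.$$
By Lemma 2 and Chebyshev's inequality, step $i$ fails with probability at most $2^nq^{-\gamma}$. □

## 4. A Ring Scenario

Consider a ring of $n\ge3$ variables whose binary constraints have a common generic exponent $\beta<1$. The empty set is safe, and a typical instance has about $q^{(1-\beta)n}$ solutions.

A non-empty proper subset of the ring leaves gaps of unassigned variables. Filling part of a gap increases $\delta$. Filling a whole gap of $i$ variables changes $\delta$ by $i-\beta(i+1)$. The subset is therefore safe exactly when each gap has at least $g$ variables, where $g$ is the least integer greater than $\beta/(1-\beta)$.

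It follows that the step in which a chain first reaches $V$ involves at least $\min(g+1,n)$ constraints. If every run of that many consecutive constraints is covered, Algorithm 1 can grow a path and then close the ring.

With smaller views, a mediator that tries to close the ring will typically only move the conflict elsewhere. One might hope that overlapping mediators could prepare the ends of the path for one another, perhaps through encoded messages about the tables they share. Theorem 2 below shows that no such scheme works with subpolynomial communication. For $n=3$, generic $\beta\in(1/2,1)$ and views of two constraints, this is a lower bound for finding a triangle in the three-party number-on-forehead model.

## 5. Folding a Protocol

Let $r=2^\ell$, where $\ell\ge1$ will be chosen later. Put $I=[J]\times[\ell]$. The elements of $\{0,1\}^I$ are called *positions*, and there are $M=r^J$ of them. For each constraint let
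$$I_e=\{(j,i)\in I: e\notin F_j\}.$$

**Definition 3** *An array $y$ consists of a table $y_{e,z}$ for every $e\in E$ and $z\in\{0,1\}^{I_e}$. The instance $y[\omega]$ at position $\omega$ uses the table $y_{e,\omega|I_e}$ for constraint $e$. Under the distribution $\nu$, all tables of the array are independent, each distributed as in $\mu$.*

The array is designed to have two properties.

- **(P1)** The tables that mediator $j$ sees in $y[\omega]$ do not depend on the coordinates $(j,1),\dots,(j,\ell)$ of $\omega$.
- **(P2)** If $H$ is not covered, then $\bigcup_{e\in H}I_e=I$. The indices of the tables used for $H$ then determine the position.

A *half along* $b\in I$ is the set of positions with a given value in coordinate $b$. Write $\mathrm{KL}(Y\|\nu)$ for the relative entropy of the law of $Y$ with respect to $\nu$.

**Lemma 3** *Consider a deterministic protocol that writes exactly $C$ bits, and let $T=CJ\ell$. There are jointly distributed $X\sim\mu$, arrays $Y^0,\dots,Y^T$ and marked positions $\omega^0,\dots,\omega^T$ with the following properties.*

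1. *For every $t$, the position $\omega^t$ is uniform and independent of $Y^t$, and $Y^t[\omega^t]=X$.*
2. *$Y^0\sim\nu$, and $\mathrm{KL}(Y^t\|\nu)\le CM/r$ for every $t$.*
3. *For every $t\ge1$ there is a fixed coordinate $b_t$ such that the half of $Y^t$ along $b_t$ containing $\omega^t$ carries the same multiset of instances as a half of $Y^{t-1}$.*
4. *All the instances of $Y^T$ have the same transcript.*

**Proof:**
We maintain a triple $(R,Y,\omega)$, where the *record* $R$ is a finite random variable, and $\omega$ is uniform and independent of $(R,Y)$. Initially $R$ is empty, $Y\sim\nu$, and $X=Y[\omega]$.

Let $\Phi$ be the expectation, over $R$, of the relative entropy of the law of $Y$ given $R$ with respect to $\nu$. Initially $\Phi=0$, and by convexity $\mathrm{KL}(Y\|\nu)\le\Phi$ at all times. Two operations are used.

**Revealing.** Append to $R$ a string $G$ of $m$ bits that is a function of $(R,Y)$. The marked position remains independent. The value of $\Phi$ grows by the mutual information $\mathrm I(G;Y\mid R)\le m$.

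**Folding along $b$.** Split $Y$ into $(Y_*,Y_0,Y_1)$. The part $Y_*$ holds the tables with $b\notin I_e$, and $Y_i$ holds those with $b\in I_e$ and $z_b=i$. Index $Y_0$ and $Y_1$ by the same set, by ignoring coordinate $b$. Let $L_i$ be the conditional law of $Y_i$ given $(R,Y_*)$.

Let $u=\omega_b$. Using fresh randomness, draw $W$ from $L_u$ and draw a fair bit $u'$. Define
$$R'=(R,u),\qquad Y'_*=Y_*,\qquad Y'_{u'}=Y_u,\qquad Y'_{1-u'}=W.$$
Obtain $\omega'$ from $\omega$ by setting coordinate $b$ to $u'$. The marked half keeps its instances, and $Y'[\omega']=Y[\omega]$.

The position $\omega'$ is uniform and independent of $(R',Y_*)$. Given $(R',Y_*,\omega')$, the parts $Y'_0$ and $Y'_1$ are independent samples from $L_u$, a law that does not depend on $\omega'$. Hence $\omega'$ is independent of $(R',Y')$.

Let $\Phi_*$ be defined like $\Phi$, for $Y_*$ alone. Let $\Phi_i$ be the expected relative entropy of $L_i$ with respect to the corresponding marginal of $\nu$. The bit $u$ is fair and independent of $(R,Y)$, so the chain rule gives
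$$\Phi=\Phi_*+\Phi_0+\Phi_1+\mathrm I(Y_0;Y_1\mid R,Y_*),\qquad\Phi'=\Phi_*+2\cdot\frac{\Phi_0+\Phi_1}{2}.$$
Thus folding does not increase $\Phi$.

Call a function $f$ of instances *recorded* if there is a function $h$ such that, almost surely, $f(Y[\xi])=h(R,\xi)$ for all positions $\xi$. Given $u=i$, both $(R,Y_*,Y'_0)$ and $(R,Y_*,Y'_1)$ have the law of $(R,Y_*,Y_i)$. Therefore $f(Y'[\xi])=h(R,\tilde\xi)$, where $\tilde\xi$ is $\xi$ with coordinate $b$ set to $u$. After one fold along each coordinate of $I$, a recorded function has the same value at all positions, and the record determines this value.

**The construction.** Suppose that the first $s$ bits of the transcript are the same at all positions and are determined by $R$. Then $R$ determines the next writer. By (P1), a string of $M/r$ bits describes the next bit at every position. Reveal this string. The first $s+1$ bits are now a recorded function. Fold along all $J\ell$ coordinates in a fixed order, which makes these bits the same at all positions.

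Do this for $s=0,\dots,C-1$, and let $(Y^t,\omega^t)$ be the state after $t$ folds. Only $CM/r$ bits are revealed in total, so all four properties hold. □

## 6. The Lower Bound

At the end of the folding process, every position has the same output. We shall show that output values can become frequent only in the order of a chain. The following parameters are used:
$$\eta=\frac{\gamma}{2n},\qquad d=(2n+3)k+n+1,\qquad\theta_0=\Lambda^d,\qquad r=\Lambda^{d+n+4}.$$
Here $\Lambda$ is the largest power of two for which $M=r^J$ satisfies
$$kM(nM)^n\le q^{\eta\gamma/3}.\tag{2}$$
For some constant $c_0>0$ and all large $q$, we have $2\le q^{c_0}\le\Lambda\le q^{\eta/4}$. Also, $\ell=O(\log q)$.

### 6.1 Sparse Arrays

A *cell* is a triple $(e,z,\tau)$ with $z\in\{0,1\}^{I_e}$ and $\tau\in[q]^{V(e)}$. It is *allowed* in $y$ if $\tau\in y_{e,z}$. It is *inside* a set $U$ of assignments if $\tau\subseteq U$. Let $w(U)$ be the sum of $\beta_e$ over the allowed cells inside $U$.

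**Definition 4** *An array is $K$-sparse if $w(U)\le(1+\eta)|U|+K$ for every set $U$ of at most $nM$ assignments.*

**Lemma 4** *For every $K\ge0$, an array drawn from $\nu$ fails to be $K$-sparse with probability at most $q^{-\eta/4-K/2}$. For every $K>0$, any random array $Y$ fails to be $K$-sparse with probability at most $(\mathrm{KL}(Y\|\nu)+1)/K$.*

**Proof:**
Fix $U$ with $1\le|U|=i\le nM$, and let $\lambda=1-\eta/3$. There are at most $kM(nM)^n$ cells inside $U$, and under $\nu$ they are allowed independently. Each contributes to $\mathbb E\,q^{\lambda w(U)}$ a factor of at most
$$1+q^{-(1-\lambda)\beta_e}\le1+q^{-\eta\gamma/3}.$$
By (2), the expectation is at most 3. Since $\lambda(1+\eta)\ge1+\eta/3$ and $\lambda\ge1/2$, Markov's inequality gives
$$\nu\big(w(U)>(1+\eta)i+K\big)\le3q^{-(1+\eta/3)i-K/2}.$$
There are at most $(nq)^i$ sets of size $i$. The failure probability is therefore at most
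$$3q^{-K/2}\sum_{i\ge1}(nq^{-\eta/3})^i\le q^{-\eta/4-K/2}.$$

For any event $\mathcal B$, the data processing inequality gives
$$\Pr(Y\in\mathcal B)\log\frac1{\nu(\mathcal B)}\le\mathrm{KL}(Y\|\nu)+1.$$
For the failure event and $q\ge4$, the logarithm is at least $K$. □

### 6.2 Frequent Assignments

The lemmas of this subsection are deterministic. Fix an array $y$ and any map $\sigma$ from instances to $[q]^V$. Position $\omega$ *uses* the assignments in $\sigma(y[\omega])$. It is *solved* if $\sigma(y[\omega])$ is a solution of $y[\omega]$. A solved position has an allowed cell for every constraint $e$, namely
$$\big(e,\ \omega|I_e,\ \sigma(y[\omega])|V(e)\big).$$

Let $N(v,a)$ be the number of positions that use $(v,a)$. For $\theta>0$ define
$$U(\theta)=\{(v,a):N(v,a)\ge\theta\},\qquad A(\omega,\theta)=\{v:(v,\sigma_v(y[\omega]))\in U(\theta)\}.$$
The set $U(\theta)$ contains at most $M/\theta$ assignments of each variable. At most $nM$ assignments are used at all, so sparsity applies to every set of used assignments.

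**Lemma 5** *If $y$ is $(M/\theta)$-sparse, then there are only $O(M/\Lambda)$ solved positions $\omega$ for which $A(\omega,\theta)=A(\omega,\theta/\Lambda)$ and this set is not safe.*

**Proof:**
Fix a set $A$ that is not safe. Let $P$ be the set of solved positions with $A(\omega,\theta)=A(\omega,\theta/\Lambda)=A$. By Lemma 1 there is a non-empty $B$, disjoint from $A$, such that $H=E(A\cup B)\setminus E(A)$ satisfies $\beta(H)\ge|B|+\gamma$.

A position of $P$ shares an assignment on $B$ with fewer than $n\theta/\Lambda$ positions, itself included. A greedy choice thus gives $m\ge|P|\Lambda/(n\theta)$ positions of $P$ whose assignments on $B$ are pairwise disjoint. Let $U$ consist of these assignments together with $U(\theta)$.

The cells of the chosen positions for the constraints of $H$ are allowed and lie inside $U$. They are distinct, because every scope in $H$ meets $B$. Sparsity gives
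$$m(|B|+\gamma)\le(1+\eta)\Big(\frac{nM}{\theta}+m|B|\Big)+\frac M\theta.$$
Since $\eta|B|\le\gamma/2$, it follows that $m\gamma/2\le(2n+1)M/\theta$. Hence $|P|=O(M/\Lambda)$. There are at most $2^n$ choices of $A$. □

**Lemma 6** *Let $\Lambda^{(2n+3)k+1}\le\theta_-\le\theta_+\le\Lambda^{2n+2}\theta_-$, and let $y$ be $(M/\theta_-)$-sparse. Then there are only $O(M/\Lambda)$ solved positions $\omega$ for which some component of $(A(\omega,\theta_+),A(\omega,\theta_-))$ has a constraint set that is not covered.*

**Proof:**
By sparsity, at most $(2n+1)M/(\gamma\theta_-)$ allowed cells lie inside $U(\theta_-)$. Call an assignment *heavy* if it belongs to more than $\Delta=\Lambda^{2n+3}$ of these cells. There are $O(M/(\theta_-\Delta))$ heavy assignments. Discard every position that uses a heavy assignment $(v,a)$ with $N(v,a)<\theta_+$. The number of discarded positions is
$$O\big(M\theta_+/(\theta_-\Delta)\big)=O(M/\Lambda).$$

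Now fix a set $Q\subseteq V$ and a set $H\subseteq E$ that is not covered. We count the remaining solved positions at which $Q$ is a component with constraint set $H$. At such a position, the assignments on $Q$ belong to $U(\theta_-)$ and are not heavy. The cells for $H$ are allowed and lie inside $U(\theta_-)$.

The constraints of $H$ connect $Q$, and each of them meets $Q$. We can therefore order them as $e_1,\dots,e_h$ and choose $v_i\in Q\cap V(e_i)$ so that, for $i>1$, the variable $v_i$ occurs in an earlier constraint. There are at most $M/\theta_-$ choices for the value of $v_1$. Once the value of $v_i$ is known, there are at most $\Delta$ choices for the cell of $e_i$. This cell gives the values of all variables in $V(e_i)$.

By (P2), the cells for $H$ determine the position. The count is thus at most $(M/\theta_-)\Delta^k\le M/\Lambda$. There are at most $2^{n+k}$ choices of $(Q,H)$. □

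**Lemma 7** *Let $\theta\ge\theta_0$, and let $y$ be $M/(\theta\Lambda^{n+2})$-sparse. For all but $O(M/\Lambda)$ solved positions $\omega$, if $A(\omega,\Lambda\theta)$ is contained in a reachable set, then so is $A(\omega,\theta)$.*

**Proof:**
The $n+2$ sets $A(\omega,\theta\Lambda^i)$ with $1\le i\le n+2$ are nested, so two consecutive ones are equal. The same holds for $-n-1\le i\le0$. Hence there are thresholds
$$\theta_+\in\{\theta\Lambda^2,\dots,\theta\Lambda^{n+2}\},\qquad\theta_-\in\{\theta\Lambda^{-n},\dots,\theta\}$$
with $A(\omega,\theta_\pm)=A(\omega,\theta_\pm/\Lambda)$. Each of the $(n+1)^2$ possible pairs satisfies the hypotheses of Lemmas 5 and 6. Exclude the exceptional positions of these lemmas for all the pairs.

At any other solved position, both $A(\omega,\theta_+)$ and $A(\omega,\theta_-)$ are safe. The first is a subset of $A(\omega,\Lambda\theta)$, so under the premise it is reachable by part 2 of Lemma 1. The second is then reachable by Lemma 6 and part 3 of Lemma 1. It contains $A(\omega,\theta)$. □

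### 6.3 The Main Theorem

**Theorem 2** *Fix a network with generic exponents and a family of views for which $V$ is not reachable. There is a constant $c>0$ such that, for all sufficiently large $q$, every protocol of cost $C$ outputs a solution of $X\sim\mu$ with probability at most $(C+1)q^{-c}$.*

**Proof:**
Take $c=\min(\gamma,c_0/2)$. If $\emptyset$ is not safe, a solution exists with probability at most $q^{-\gamma}$. If $C>\Lambda$, the claimed bound exceeds 1. Assume therefore that $\emptyset$ is safe, hence reachable, and that $C\le\Lambda$.

By fixing the coins and padding, we may assume that the protocol is deterministic and writes exactly $C$ bits. Let $\sigma$ be its output map, and apply Lemma 3. Write $A^t(\theta)$ for the set $A(\omega^t,\theta)$ in the array $Y^t$. If $\sigma(X)$ solves $X$, then the marked position is solved at every time $t$. Since $\omega^t$ is uniform and independent of $Y^t$, it is exceptional for any one application of Lemma 7 with probability $O(1/\Lambda)$.

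**The first array.** By Lemma 4, the array $Y^0$ is $0$-sparse except with probability $q^{-\eta/4}\le1/\Lambda$. The set $A^0(\Lambda M)$ is empty. Apply Lemma 7 with $\theta=M,M/\Lambda,\dots,\theta_0$, which is a constant number of times. Outside an event of probability $O(1/\Lambda)$, success of the protocol implies that $A^0(\theta_0)$ lies in a reachable set.

**One fold.** We claim that for each $t\ge1$, except with probability $n/\Lambda$,
$$A^t(\Lambda\theta_0)\subseteq A^{t-1}(\theta_0).\tag{3}$$
Suppose that $v$ violates (3). Let $a=\sigma_v(X)$, and let $N(v,a)$ be counted in $Y^t$. By property 3 of Lemma 3, the assignment $(v,a)$ is used fewer than $\theta_0\le N(v,a)/\Lambda$ times in the marked half of $Y^t$ along $b_t$.

Now fix $Y^t$ and any assignment $(v,a)$. Since $\Lambda\ge2$, at most one half along $b_t$ has fewer than $N(v,a)/\Lambda$ uses of it. So at most $N(v,a)/\Lambda$ positions use $(v,a)$ and lie in such a half. Summing over all assignments gives at most $nM/\Lambda$ positions, which proves the claim.

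Next let $K=M/(\theta_0\Lambda^{n+2})=\Lambda^2M/r$. By Lemmas 3 and 4, the array $Y^t$ fails to be $K$-sparse with probability at most
$$\frac{CM/r+1}{\Lambda^2M/r}\le\frac{C+1}{\Lambda^2}\le\frac2\Lambda.$$
Combine (3) with Lemma 7 at $\theta=\theta_0$. Outside an event of probability $O(1/\Lambda)$, if the protocol succeeds and $A^{t-1}(\theta_0)$ lies in a reachable set, then $A^t(\theta_0)$ also lies in a reachable set.

**The last array.** All instances of $Y^T$ have the same output. Each of its assignments is used $M\ge\theta_0$ times, so $A^T(\theta_0)=V$. This set is not contained in a reachable set.

The protocol can thus succeed only when one of the excluded events occurs. Their total probability is
$$O\Big(\frac{T+1}{\Lambda}\Big)=O\Big(\frac{(C+1)\log q}{q^{c_0}}\Big),$$
which is at most $(C+1)q^{-c}$ for large $q$. □

## 7. Unsolvable Problems

A complete algorithm must also report when no solution exists. A protocol for this task is *sound* if it never makes that report on a solvable instance.

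Call $H\subseteq E$ *overconstrained* if $\beta(H)>|V(H)|$. Such a set is unsatisfiable with probability at least $1-q^{-\gamma}$, and a mediator that sees it can say so with one bit. We show that there is no other cheap method. The proof uses the following known result.

**Fact 1 (Sherstov, 2016)** *Fix $h\ge2$. Let $S_1,\dots,S_h\subseteq[m]$ have at most one common element, and let party $i$ see all the sets except $S_i$. Deciding whether a common element exists, with public coins and error at most $1/3$, requires $\Omega(m^{1/4})$ bits.*

To *plant* $H$ in an instance, draw a uniform $a\in[q]^V$ and add $a|V(e)$ to the table of every $e\in H$. Let $\mu_H$ be the distribution obtained by planting $H$ in $X\sim\mu$. The *advantage* of a protocol for $H$ is the absolute difference between its acceptance probabilities under $\mu$ and $\mu_H$.

**Theorem 3** *Fix a network with generic exponents, and suppose that no view contains an overconstrained set. There is a constant $c>0$ such that, for large $q$, every protocol of cost at most $q^c$ has advantage at most $q^{-c}$ for $E$. In particular, a sound protocol of this cost reports "no solution" on $X\sim\mu$ with probability at most $q^{-c}$.*

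**Proof:**
We prove the first statement for every $H\subseteq E$, with a constant $c_H$, by induction on $|H|$.

**Case 1:** $H$ has no overconstrained subset. Let $Z$ count the tuples in $[q]^V$ that satisfy $H$. The density of $\mu_H$ with respect to $\mu$ is $Z/\mathbb EZ$. By genericity, Lemma 2 applies with $A=\emptyset$ and $B=V$. The total variation distance between the two distributions is therefore $O(q^{-\gamma/2})$. Take $c_H=\gamma/3$.

**Case 2:** $H$ has an overconstrained subset, and so is not covered. If $|H|=1$, nobody sees the planted table and the advantage is zero. Otherwise, let $c'$ be the least of the constants of the proper subsets of $H$. Put $c_H=c'/32$ and $m=\lfloor q^{c'/2}\rfloor$. Suppose that a protocol of cost at most $q^{c_H}$ has advantage $\varepsilon>q^{-c_H}$.

Take an input $(S_e)_{e\in H}$ of the problem in Fact 1. With public coins, draw $X\sim\mu$ and independent uniform $a_1,\dots,a_m\in[q]^V$. Add $a_i|V(e)$ to $X_e$ whenever $e\in H$ and $i\in S_e$. Every view omits some $e\in H$, and the party that lacks $S_e$ can compute all the tables of that view. The parties can therefore run the protocol.

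The resulting instance is $X$ with the sets $H_i=\{e\in H:i\in S_e\}$ planted independently. Omitting one planting with $H_i\ne H$ changes the acceptance probability by at most $q^{-c'}$. This follows from the induction hypothesis, because for fixed sets $S_e$ the other plantings can be performed with public coins.

Omit all such plantings, one at a time. The total change is at most $mq^{-c'}\le\varepsilon/4$. What remains is $\mu$ if the sets have no common element, and $\mu_H$ if they have one. Hence $O(\varepsilon^{-2})$ independent repetitions solve the problem of Fact 1. They use $O(q^{3c'/32})=o(m^{1/4})$ bits, which is impossible for large $q$.

The second statement follows because every instance drawn from $\mu_E$ is solvable. □

## 8. Optimization

In Max-DisCSP the goal is to violate as few constraints as possible. For $E'\subseteq E$, consider the subnetwork with constraints $E'$ and views $F_j\cap E'$. Let $m^*$ be the least value of $|E\setminus E'|$ for which $V$ is reachable in this subnetwork. It is well defined, since $E'=\emptyset$ qualifies.

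**Theorem 4** *Fix a network with generic exponents and a family of views, and let $X\sim\mu$. Some protocol of cost $n\lceil\log q\rceil$ violates at most $m^*$ constraints with probability $1-O(q^{-\gamma})$. There is a constant $c>0$ such that, for large $q$, every protocol of cost $C$ violates fewer than $m^*$ constraints with probability at most $(C+1)q^{-c}$.*

**Proof:**
For the first statement, apply Theorem 1 to a subnetwork that attains $m^*$.

An output with fewer than $m^*$ violations solves some subnetwork $E'$ in which $V$ is not reachable. For each such $E'$, regard the tables outside $E'$ as public coins and apply Theorem 2. Sum over the at most $2^k$ choices of $E'$, and decrease $c$ to absorb this factor. □

## 9. Consequences for APO

Assume now that the constraints are binary and that each agent holds one variable. For a set $S$ of agents, let $F_S$ consist of all the constraints that involve an agent of $S$. Consider the family of views $F_S$ with $|S|\le s$.

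**Definition 5** *If $\emptyset$ is safe, the mediation width $s^*$ is the least $s$ for which $V$ is reachable with these views. Otherwise it is the least $s$ for which one of these views contains an overconstrained set.*

With views of $s^*$ agents, $O(\log q)$ bits give a correct answer with probability $1-O(q^{-\gamma})$. The protocol that achieves this is not APO, and APO may use larger sessions. It cannot, however, do with smaller subproblems and few messages.

**Corollary 1** *Fix a binary network with generic exponents, and run APO or CompAPO on $X\sim\mu$. Mediators may use any complete search procedure, and any tie-breaking rule based on the data of the session. The delivery order may depend on coins and on the earlier messages, apart from the tables and labeled domains that they carry. For some constant $c>0$, the probability that the run ends with a correct answer, after at most $q^c$ messages and with every good_list smaller than $s^*$, is $O(q^{-c})$.*

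**Proof:**
Simulate the run on the board. Record everything except the tables in **init** messages and the labeled domains in **evaluate!** messages. A labeled domain is a function of its sender's tables and of recorded values. Each step of an agent can therefore be computed from the board and the view $F_S$, where $S$ is the agent's *good_list*. The outcome of the step takes $O(\log q)$ bits to record.

Stop when the run ends, when a *good_list* reaches size $s^*$, or when the number of messages exceeds $q^c$. This is a protocol of cost $O(q^c\log q)$ whose views come from fewer than $s^*$ agents. It reports "no solution" only after finding an unsolvable subproblem, so it is sound.

Take $c$ small enough. If $\emptyset$ is safe, apply Theorem 2, and recall that the instance is unsolvable with probability $O(q^{-\gamma})$. Otherwise apply Theorem 3, and recall that the instance is solvable with probability at most $q^{-\gamma}$. □

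The same simulation applies to algorithms such as ABT, in which agents know only their own constraints and messages have $O(\log q)$ bits. When $s^*>1$, they need $q^{\Omega(1)}$ messages.

For the ring of section 4, each agent has two constraints, and
$$s^*=\big\lceil\min(g+1,n)/2\big\rceil.$$
Thus, for $\beta$ close to 1, low communication requires a mediator that sees every constraint, although the ring has treewidth two.

For a complete graph on $n\ge3$ agents, take a common generic exponent $\beta<2/(n-1)$, so that $\emptyset$ is safe. Here $\delta(A)$ is a concave function of $|A|$. A set that omits $i\ge1$ variables is therefore safe exactly when its value of $\delta$ is below $\delta(V)$, that is, when $i>2n-1-2/\beta$. Let $i^*$ be the least such positive integer. A chain can add single variables until $i^*$ remain, and its last step must add at least $i^*$. Seeing all the constraints of $i$ variables takes $\min(i,n-1)$ agents, so
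$$s^*=\min(i^*,n-1).$$
The width grows from one agent to all but one as the problems approach the solvability threshold.

## 10. Conclusions

For random DisCSPs on a fixed network, with large domains and generic exponents, the centralization required for low communication is determined by the network and its tightness. A solution can be found cheaply exactly when the views support a chain of safe sets that reaches all the variables. Unsolvability can be reported cheaply exactly when a single view contains an overconstrained set. In every other case, polynomially many bits are needed, however the mediators overlap and interact.

The results are asymptotic. They agree qualitatively with the large sessions that Grinshpoun and Meisels (2008) observed near the phase transition, but they give no numerical bound for domains of ten values. The exponent $c$ is small and has not been optimized. Its true value remains open, as does the case of a fixed domain and a growing number of agents.
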